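# Learning VNF Placement from the Bottleneck Value Alone: Near-Optimal Regret under Independent Nonparametric Background Traffic

Claude

*Autonomous unpublished manuscript*

Abstract—**A service chain placement adds its own load to the unknown background traffic on each of $m$ links, and its congestion is set by the worst link. We study online placement when the operator observes only this one number per time slot, without the identity of the link. We assume that background traffic is stationary and independent across links and slots, and that each link's congestion is a known, uniformly analytic, nondecreasing function of it, such as load plus background. For a fixed finite set of placements and arbitrary bounded traffic densities, we prove that the minimax regret over $T$ slots is $m\sqrt T$ up to logarithmic factors, once $T$ exceeds a polynomial in $m$. If an adversary picks the feasible placements of each slot from a known finite set, the regret is still $\mathrm{poly}(m)\sqrt T$. The density bound enters only through logarithms. These two upper bounds come from minimax duality. When the log-distribution function of the congestion is Lipschitz, an explicit algorithm based on convex programming attains the leading term $\tilde O(m\sqrt T)$ even against such an adversary. The main tool is an elliptical potential inequality under which each unknown distribution costs as much as polylogarithmically many scalar parameters.**

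## I. Introduction

Network function virtualization lets an operator run a service chain as virtualized network functions (VNFs) on datacenter servers, and move them as demand changes. Every placement loads a different set of links by different amounts. Those links also carry other workloads, whose traffic is random and unknown to the operator.

Wang, Wu, Le and Lau [1] treat placement as a bandit problem whose objective is the largest total traffic on any link. Their algorithm measures the background traffic on every link it uses. When routes overlap, as in a fat tree, they require a measurement from each physical link [1, Sec. V-B]. Their simulations run without such measurements, but their analysis does not cover that case. This leads to the following question:

*If only the congestion of the deployed placement is observed, how quickly can good placements be learned, without a parametric model of the background traffic?*

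There are two obstacles. (i) The expected congestion depends on $m$ entire distributions, and different loads align them in different ways. Rounding loads to $L$ levels creates $mL$ unknown components and an error of order $T/L$, so the usual analysis gives a power of $T$ above $1/2$. (ii) A congested link hides all the others, so a placement may reveal very little about what lies below its typical congestion.

Our contributions are as follows. They assume independent background traffic and known, uniformly analytic link curves (Sec. III).

▷ We prove a potential inequality whose bound is $m$ times a polylogarithmic factor, although the unknown parameter consists of $m$ functions (Lemma 1). It yields convex confidence sets that are valid for all distributions (Lemma 2).

▷ If the logarithm of each placement's congestion distribution function is $\kappa$-Lipschitz, an optimistic algorithm has regret $\tilde O(m\sqrt T+\kappa^2m^2)$ (Theorem 4). The feasible sets may depend arbitrarily on the past, which covers scaling and migration limits.

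▷ If the traffic densities are merely bounded and the placements come from a known finite set, regret $\tilde O(m\sqrt T+m^{20})$ is achievable for a fixed feasible set, and $\tilde O(m^{7.5}\sqrt T)$ for changing sets (Theorem 7). For additive congestion, these bounds extend to arbitrary distributions if the operator may add $1/T$ of random padding to each link (Corollary 8).

▷ Regret $\Omega(m\sqrt T)$ is unavoidable under either condition for $T\ge m^2$. For arbitrary distributions without padding, regret can stay linear for exponentially many slots (Theorem 9).

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV gives the algorithms and their analysis. Sec. V discusses extensions, Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Most work on bandits with a maximum objective assumes that every selected component is observed. Chen *et al.* [2] obtain $\sqrt T$ regret for independent components with general distributions, and Hu and Ghuge [3] obtain near-optimal dependence on their number. Åkerblom *et al.* [4] learn bottleneck paths from per-link observations.

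Fewer results use the maximum alone. Gopalan *et al.* [5] and Simchowitz *et al.* [6] consider Bernoulli components. The latter show that correlation can force a search through combinatorially many sets. Wang *et al.* [7] handle finite supports when the maximizing index is also revealed. For continuous distributions, Chen *et al.* [8] obtain $\tilde O(T^{3/4})$ regret with the index, and $\tilde O(\sqrt T)$ without it for exponential distributions. In [5]–[8], an action selects components but does not shift them. To our knowledge, no $\mathrm{poly}(m)\sqrt T$ bound was known for general sets of real load vectors, nonparametric distributions and a hidden index.

We build on several known tools: elliptical potentials and the recursion for self-normalized sums [9], [10], the bounding of log-determinants by spectral truncation [11], and two analyses of Thompson sampling [12], [13]. Lemma 5 bounds a version of the star number [14], using the rank bound for perturbed identity matrices [15]. The supermartingale in Theorem 7 is in the style of Walker [16]. The passage from Bayesian to worst-case regret follows [17].

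## III. Problem Model

### A. System Model

There are $m$ physical links and $T\ge2$ slots. In slot $t$, link $k$ carries background traffic $l_k(t)\in[0,1]$ with unknown distribution function $F_k$. These variables are independent across links and slots.

A placement $a\in\mathcal A$ is described by known nondecreasing *link curves* $\phi_{a,k}:[0,1]\to[0,1]$. For a known $R\ge1$, they satisfy

$$|\phi_{a,k}^{(r)}|\le r!\,R^r\qquad\text{for all }r\ge1. \tag{1}$$

Such a curve is analytic, so it is either constant or strictly increasing. After deploying $a_t$, the operator observes only

$$Z_t=\max_k\phi_{a_t,k}(l_k(t)).$$

The objective of [1] is the *additive model* $\phi_{a,k}(l)=(y_{a,k}+l)/2$, where $y_{a,k}\in[0,1]$ is the chain's load on link $k$. Here $R=1$, and routes may overlap arbitrarily. Condition (1) also allows queueing delays proportional to $1/(C-y-l)$, when the denominator stays away from zero. A link can be ignored by giving it the zero curve.

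Let $z_a=\max_k\phi_{a,k}(0)$, and let $G_a$ be the distribution function of the congestion of $a$. Its mean is $\mu(a)=1-\int_{z_a}^1G_a(x)\,dx$.

### B. Problem Formulation

At the start of slot $t$, a finite nonempty feasible set $\mathcal X_t\subseteq\mathcal A$ is revealed. It may depend on $F=(F_k)$ and on all earlier placements and traffic. As in [1, Eq. (14)], the benchmark is the best placement that is currently feasible:

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\mu(a_t)-\min_{a\in\mathcal X_t}\mu(a)\Big).$$

We use two regularity conditions, one at a time, with $B,\kappa\ge1$.

**(D)** Every $F_k$ is $B$-Lipschitz on $[0,1]$. An atom at zero is allowed.

**(L)** For every $a$, the function $\ln G_a$ is $\kappa$-Lipschitz on $[z_a,1]$.

For example, in the additive model, (D) implies (L) with $\kappa=2mB/p$ if every link is idle with probability at least $p$.

We write $C_0,C_1,\dots$ for sufficiently large absolute constants. Set $\Lambda=C_0\ln(2mRBT)$ and $N=\lceil e^{2\Lambda}\rceil$, taking $B=1$ when (D) is not assumed. The notation $\tilde O$ hides fixed powers of $\Lambda$.

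| Symbol | Meaning |
|---|---|
| $z_a,\ G_a,\ \mu(a)$ | least value, distribution function and mean of the congestion |
| $\theta^*,\ Z_t^\circ$ | parameter and congestion of the discretized traffic |
| $\mathcal C_t$ | confidence set in slot $t$ |
| $\Gamma=C_1mR\Lambda^5$ | potential bound |
| $\beta=C_2\Lambda^3\Gamma$ | confidence threshold |

TABLE I. Notation

## IV. Online Algorithms for VNF Placement

### A. Estimating the Background Traffic

We use the fact that the logarithm of the distribution function of a maximum of independent variables is a sum. Let

$$\Theta=\Big\{\theta\in\mathbb R_{\ge0}^{m\times N}:\ \sum_i\theta_{k,i}\le\Lambda\ \text{ for all }k\Big\},\qquad f_a(x)_{k,i}=\mathbf 1[\phi_{a,k}(i/N)>x].$$

For $x\ge z_a$, define

$$H_a^\theta(x)=\langle\theta,f_a(x)\rangle,\qquad G_a^\theta(x)=e^{-H_a^\theta(x)},\qquad \mu^\theta(a)=1-\int_{z_a}^1G_a^\theta .$$

The function $H^\theta_a$ is nonincreasing and right-continuous, takes values in $[0,m\Lambda]$, and vanishes for $x\ge1$. It changes only at the *breakpoints* of $a$, which are the values $\phi_{a,k}(i/N)\ge z_a$ with $0\le i\le N$.

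For the analysis, round $l_k(t)$ down to a multiple of $1/N$, and then independently *reset* it to zero with probability $e^{-\Lambda}$. Let $F_k^\circ$ be the resulting distribution function and $Z_t^\circ$ the resulting congestion. Define $\theta^*=\theta(F)\in\Theta$ by

$$\theta^*_{k,i}=\ln F_k^\circ(i/N)-\ln F_k^\circ((i-1)/N).$$

A superscript $*$ will stand for $\theta^*$. By independence, $Z^\circ_t$ has distribution function $G^*_{a_t}$. Also $Z_t^\circ\le Z_t$, and $Z_t\le Z_t^\circ+R/N$ unless a reset occurs. Hence

$$|\mu(a)-\mu^*(a)|\le\tfrac1T,\qquad G_a(x)\le G_a^*(x)\le G_a(x+R/N)+\tfrac1T. \tag{2}$$

Under (D), each positive grid point has probability at most $B/N$, and $F_k^\circ\ge e^{-\Lambda}$. Therefore

$$\theta^*_{k,i}\le Be^{-\Lambda},\qquad 0\le G_a^*-G_a\le2mBe^{-\Lambda}. \tag{3}$$

Let $\alpha(H)=(1+H)^2/2$ and $\gamma(H)=(2+H)e^{-H}$. Both are convex on $[0,\infty)$. Our loss and confidence set are

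$$\mathcal L_t(\theta)=\sum_{s\le t}\Big(\int_{Z_s}^1\alpha(H^\theta_{a_s})\,dx+\int_{z_{a_s}}^1\gamma(H^\theta_{a_s})\,dx\Big),$$

$$\mathcal C_t=\{\theta\in\Theta:\ \mathcal L_{t-1}(\theta)\le\min_\Theta\mathcal L_{t-1}+\beta\}.$$

The identity $\alpha'(H)e^{-H}+\gamma'(H)=0$ centers the gradient at $\theta^*$ in the discretized model. The identity $\alpha''=1$ supplies curvature at every $x\ge Z_s$, however large $H$ is.

### B. Online VNF Placement

For $z\in[z_a,1]$, define the width

$$\rho_{t,a}(z)=\min\Big\{1,\ \max_{\theta,\theta'\in\mathcal C_t}\ \max_{b\in[z,1]}\Big|\int_b^1(H_a^\theta-H_a^{\theta'})\Big|\Big\}.$$

It is continuous, nonincreasing and zero at $1$. Let $\nu_{t,a}$ be the measure on $[z_a,1]$ with $\nu_{t,a}([z,1])=\rho_{t,a}(z)$. Its mass is at most one. If $Y\in[z_a,1]$ has distribution function $W$, then

$$\mathbb E\,\rho_{t,a}(Y)=\int W\,d\nu_{t,a}. \tag{4}$$

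**Algorithm 1: Optimistic placement in slot $t$**

1. Compute a minimizer $\hat\theta$ of $\mathcal L_{t-1}$ over $\Theta$.
2. For each $a\in\mathcal X_t$, set $\bar G_a(x)=\max_{\theta\in\mathcal C_t}G_a^\theta(x)$ and $b_t(a)=2\int\bar G_a\,d\nu_{t,a}$.
3. Deploy a placement minimizing $\mu^{\hat\theta}(a)-b_t(a)$, and record $Z_t$.

Only values at breakpoints are needed. Each is obtained by optimizing linear functions over the convex set $\mathcal C_t$. Thus each feasible placement requires $\mathrm{poly}(m,R,T)$ convex programs of polynomial size. The algorithm does not use $\kappa$.

Our second algorithm takes a finitely supported prior on *environments*. An environment consists of $F$ and a rule for generating feasible sets.

**Algorithm 2: Thompson sampling in slot $t$**

1. Draw $F^t$ from the posterior given the recorded history, including $\mathcal X_t$.
2. Deploy the best placement in $\mathcal X_t$ for $F^t$, breaking ties in a fixed order.
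3. Record only $\hat Z_t$, the least breakpoint of $a_t$ that is at least $Z_t$.

Note that $Z_t\le\hat Z_t\le Z_t+R/N$.

### C. Analysis of the Estimator

This subsection applies to any placement rule and any $F$. Write $f_s=f_{a_s}$ and $\|v\|_V^2=v^\top Vv$, and let

$$V_t=I+\sum_{s\le t}\int_{Z_s^\circ}^1f_s(x)f_s(x)^\top dx .$$

The usual potential $\ln\det V_T$ charges for every direction of $\mathbb R^{mN}$ that is observed. We need only the directions $\int_b^1f_s$, and we split them into scales. At scale $2^{-j}$ they lie very close to a subspace of dimension $\tilde O(mR2^j)$, but they carry weight only $2^{-j}$. The two factors cancel.

Let $J=\lceil\log_2T\rceil$ and $q=\lceil\log_2(2mNT)\rceil$. Let $\sigma$ be the distribution function of the mean of $q$ independent uniform variables on $[0,1]$. Differentiating each convolution factor once gives $|\sigma^{(q)}|\le(2q)^q$ almost everywhere. Put $\sigma_{-1}=0$ and $\sigma_j(x)=\sigma(2^jx)$ for $0\le j\le J$. Define

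$$\Phi_{s,j}(b)=\int_0^1\sigma_j(x-b)f_s(x)\,dx,$$

$$\omega_s(z)=\min_{-1\le j\le J}\Big\{2^{-j}+\max_{b\in[z,1]}\|\Phi_{s,j}(b)\|^2_{V_{s-1}^{-1}}\Big\}.$$

Abbreviate $\omega_s=\omega_s(Z_s^\circ)$. Taking $j=-1$ shows that $\omega_s\le2$.

**Lemma 1.** *For every sequence of placements and outcomes, $\sum_{s\le T}\omega_s\le\Gamma$.*

*Proof:* Fix $j\ge0$ and let $\psi=\sigma_j-\sigma_{j-1}$. Then $0\le\psi\le1$, $\psi$ vanishes on $(-\infty,0]$, and $\int_0^1\psi^2\le2^{1-j}$. Set

$$u_s=2^{(j-1)/2}\int_0^1\psi(x-b_s)f_s(x)\,dx,$$

where $b_s\in[Z_s^\circ,1]$ is chosen to maximize $X_{s,j}:=\|u_s\|^2_{V_{s-1}^{-1}}$. By Cauchy–Schwarz, $u_su_s^\top\preceq V_s-V_{s-1}$ and $\|u_s\|^2\le mN$. Thus $V_{s-1}\succeq I+\sum_{r<s}u_ru_r^\top$, and the rank-one determinant identity gives

$$\sum_s\min\{1,X_{s,j}\}\le2\sum_s\ln(1+X_{s,j})\le2\ln\det\Big(I+\sum_su_su_s^\top\Big). \tag{5}$$

We next show that all $u_s$ lie near one small subspace. Coordinate $(k,i)$ of $u_s$ equals $2^{(j-1)/2}\Psi(\phi(i/N)-b_s)$, where $\phi=\phi_{a_s,k}$ and $\Psi(x)=\int_{-\infty}^x\psi$. Split $[0,1]$ into $\lceil32R2^j\rceil$ equal intervals, and consider one with left endpoint $l_0$.

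Let $P$ be the Taylor polynomial of $\phi$ of degree $q$ at $l_0$. By (1), on this interval

$$|\phi-P|\le(2^{-j}/32)^{q+1},\qquad|P-\phi(l_0)|\le2^{-j}/16.$$

Since $\Psi$ is 1-Lipschitz, replacing $\phi$ by $P$ changes $\Psi(\phi-b_s)$ by at most $2^{-q-1}$. Now replace $\Psi$ by its Taylor polynomial of degree $q$ at $\phi(l_0)-b_s$. The additional error is at most

$$\frac{2(2^{j+1}q)^q\,(2^{-j}/16)^{q+1}}{(q+1)!}\le\frac18\Big(\frac e8\Big)^q\le2^{-q-1}.$$

So $\Psi(\phi-b_s)$ is within $2^{-q}$ of a piecewise polynomial of degree $q^2$, on a partition that does not depend on $s$. Such functions, one per link, give a subspace of $\mathbb R^{mN}$ of dimension at most

$$d_j=m(q^2+1)\lceil32R2^j\rceil.$$

The squared distances of the $u_s$ from this subspace sum to at most $TmN2^j4^{-q}\le1$. Hence the eigenvalues of $\sum_su_su_s^\top$ beyond the largest $d_j$ sum to at most one. The right side of (5) is therefore at most

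$$2d_j\ln(1+mNT)+2=O(mR2^j\Lambda^3).$$

Finally, fix $s$. Let $r\in\{-1,\dots,J\}$ be largest such that $X_{s,j}\le1$ for all $0\le j\le r$. Telescoping $\sigma_r$ and applying Cauchy–Schwarz, we get for $b\ge Z_s^\circ$

$$\|\Phi_{s,r}(b)\|^2_{V_{s-1}^{-1}}\le(J+1)\sum_{j=0}^r2^{1-j}X_{s,j}.$$

Either $r=J$ or $X_{s,r+1}>1$. In both cases,

$$\omega_s\le2^{-J}+(J+1)\sum_{j=0}^J2^{1-j}\min\{1,X_{s,j}\}.$$

Summing over $s$ gives $1+O(J^2mR\Lambda^3)\le\Gamma$. ■

The same inequality controls the noise. Let $\mathbb E_s$ denote expectation given $F$ and everything up to and including the choice of $a_s$.

**Lemma 2.** *With probability at least $1-1/T$, for all $0\le t\le T$ and $\theta\in\Theta$,*

$$\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\ge\tfrac18\|\theta-\theta^*\|_{V_t}^2-\beta .$$

*The same holds if the loss uses $\hat Z_s$ in place of $Z_s$.*

*Proof:* Except with probability $mTe^{-\Lambda}$, no reset occurs. In that case, replacing the observations by $Z_s^\circ$ changes $\mathcal L_t$ by at most $T(2R/N)\alpha(m\Lambda)\le1$. We may therefore work with $Z_s^\circ$.

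*Step 1: smoothing the gradient.* Fix $s$ and write $h=\theta-\theta^*$, $H=H^*_{a_s}$ and $\Delta=\langle h,f_s\rangle$. Let $x_0$ be the least $x\ge z_{a_s}$ with $H(x)\le\Lambda$. Then $Z_s^\circ<x_0$ has conditional probability at most $e^{-\Lambda}$. Define

$$v(x)=(1+H(x))\,\mathbf 1[x\ge\max\{Z_s^\circ,x_0\}].$$

The signed measure $dv$ is supported on $[Z_s^\circ,1]$ and has total variation at most $1+2\Lambda\le3\Lambda$. With $j$ attaining the minimum in $\omega_s$, set

$$\tilde v(x)=\int\sigma_j(x-b)\,dv(b),\qquad \zeta_s=\int_0^1\tilde vf_s\,dx=\int\Phi_{s,j}(b)\,dv(b).$$

The function $\tilde v$ is either zero or an average of right translates of $v$. So $0\le\tilde v\le2\Lambda$, and $\tilde v$ vanishes below $\max\{Z_s^\circ,x_0\}$. By the choice of $j$,

$$\int_0^1|v-\tilde v|\le3\Lambda\omega_s,\qquad\|\zeta_s\|^2_{V_{s-1}^{-1}}\le9\Lambda^2\omega_s. \tag{6}$$

Let $w=\mathbb E_sv$ and $\tilde w=\mathbb E_s\tilde v\ge0$. Then $\int_0^1|w-\tilde w|\le3\Lambda\,\mathbb E_s\omega_s$, and $w=-\gamma'(H)$ on $[x_0,1]$.

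*Step 2: one slot.* Suppose $Z_s^\circ\ge x_0$. For $x\ge Z_s^\circ$,

$$\alpha(H+\Delta)-\alpha(H)=\tfrac12\Delta^2+v\Delta\ge\tfrac14\Delta^2+\tilde v\Delta-(v-\tilde v)^2.$$

For $x\ge x_0$, we claim that

$$\gamma(H+\Delta)-\gamma(H)\ge-\tilde w\Delta-\Lambda|w-\tilde w|.$$

If $\tilde w\ge w$, this follows from convexity and $\Delta\ge-H\ge-\Lambda$. If $\tilde w=\tau w$ with $0\le\tau<1$, then

$$\gamma(H+\Delta)\ge\tau\gamma(H+\Delta)\ge\tau\gamma(H)-\tilde w\Delta,$$

and $(1-\tau)\gamma(H)\le2(w-\tilde w)$. This proves the claim.

For $x<x_0$, the change in $\gamma$ is at least $-\gamma(\Lambda)\ge-1/T$. Put $\xi_s=\zeta_s-\mathbb E_s\zeta_s$, which does not depend on $\theta$. Integrating and using (6), the loss difference in slot $s$ is at least

$$\tfrac14\int_{Z_s^\circ}^1\Delta^2+\langle h,\xi_s\rangle-6\Lambda^2(\omega_s+\mathbb E_s\omega_s)-\tfrac1T. \tag{7}$$

*Step 3: the martingale.* For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So $\exp\sum_{s\le t}(\mathbb E_s\omega_s/4-\omega_s/2)$ is a supermartingale. By Markov's inequality and Lemma 1, except with probability $e^{-\Lambda}$,

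$$\sum_s\mathbb E_s\omega_s\le2\Gamma+4\Lambda\le6\Gamma. \tag{8}$$

Let $S_t=\sum_{s\le t}\xi_s$ and $Q_t=\|S_t\|^2_{V_t^{-1}}$. Since $V_t\succeq V_{t-1}$,

$$Q_t\le Q_{t-1}+2S_{t-1}^\top V_{t-1}^{-1}\xi_t+\|\xi_t\|^2_{V_{t-1}^{-1}}.$$

By (6) and (8), the last terms sum to $O(\Lambda^2\Gamma)$. Put $\bar Q=C_3\Lambda^3\Gamma$ and consider the martingale differences

$$2S_{t-1}^\top V_{t-1}^{-1}\xi_t\ \mathbf 1[Q_{t-1}\le\bar Q].$$

They are bounded by $b_0=O(\Lambda\sqrt{\bar Q})$. Under (8), their conditional variances sum to at most $v_0=O(\Lambda^2\Gamma\bar Q)$. Freedman's inequality [18] bounds by $e^{-\Lambda}$ the probability that some partial sum exceeds $\sqrt{2v_0\Lambda}+b_0\Lambda$ while the variances sum to at most $v_0$.

This threshold is $O(\sqrt{\Lambda^3\Gamma\bar Q})$, which is at most $\bar Q/2$ for large $C_3$. Induction on $t$ now gives $Q_t\le\bar Q$ for all $t$. Consequently,

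$$\langle h,S_t\rangle\ge-\tfrac18\|h\|^2_{V_t}-2\bar Q.$$

Sum (7) over $s\le t$. The integrals sum to $\|h\|^2_{V_t}-\|h\|^2$, and $\|h\|^2\le2m\Lambda^2$. This gives the stated inequality for large $C_2$. The total failure probability is at most $(mT+T+2)e^{-\Lambda}\le1/T$. ■

Let $\mathcal E_t$ be the event that $\theta^*\in\mathcal C_t$ and that $\|\theta-\theta^*\|^2_{V_{t-1}}\le16\beta$ for all $\theta\in\mathcal C_t$. It is determined before slot $t$, and it has probability at least $1-1/T$ by Lemma 2. Put $\rho_t=\mathbf 1[\mathcal E_t]\,\rho_{t,a_t}(Z_t^\circ)$.

**Lemma 3.** *(a) We always have $\sum_t\rho_t^2\le81\beta\Gamma$, and hence $\sum_t\rho_t\le9\sqrt{\beta\Gamma T}$.*

*(b) For every placement $a$ and all $\theta,\theta'\in\mathcal C_t$,*

$$|\mu^\theta(a)-\mu^{\theta'}(a)|\le2\int\max\{G_a^\theta,G_a^{\theta'}\}\,d\nu_{t,a}.$$

*Proof:* (a) Work on $\mathcal E_t$, with $j$ attaining the minimum in $\omega_t$. For $\theta,\theta'\in\mathcal C_t$ and $b\ge Z_t^\circ$,

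$$\Big|\int_b^1(H^\theta_{a_t}-H^{\theta'}_{a_t})\Big|\le|\langle\theta-\theta',\Phi_{t,j}(b)\rangle|+m\Lambda2^{-j}\le8\sqrt{\beta\omega_t}+m\Lambda\omega_t.$$

Since $\min\{1,m\Lambda\omega_t\}\le\sqrt{\beta\omega_t}$, we get $\rho_t\le9\sqrt{\beta\omega_t}$. Now apply Lemma 1.

(b) Write $G,G',H,H'$ for the two models, and drop the indices of $\rho$ and $\nu$. Let $z=\inf\{x\ge z_a:\rho(x)<1\}$. If $z>z_a$, then $\nu([z,1])=1$, and monotonicity gives

$$\Big|\int_{z_a}^z(G-G')\Big|\le\max\{G(z),G'(z)\}\le\int\max\{G,G'\}\,d\nu.$$

On the remaining range we use the identity $G-G'=W\,(H'-H)$, where $W=\int_0^1G^u(G')^{1-u}du$. The function $W$ is itself a distribution function, and $W\le\max\{G,G'\}$. For $Y\sim W$, Fubini's theorem and (4) give

$$\Big|\int_z^1(G-G')\Big|=\Big|\mathbb E\int_{\max\{Y,z\}}^1(H'-H)\Big|\le\mathbb E\rho(Y)=\int W\,d\nu .$$

Adding the two bounds proves (b). ■

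### D. Analysis of Algorithm 1

**Theorem 4.** *Under (L), for arbitrary adaptively chosen feasible sets, Alg. 1 has*

$$\mathrm{Reg}(T)=O\big(\sqrt{\beta\Gamma T}+\kappa^2\beta\Gamma\big)=\tilde O\big(mR\sqrt T+\kappa^2m^2R^2\big).$$

*Proof:* We may assume $\kappa\le T$. On $\mathcal E_t$, Lemma 3(b) and (2) give $|\mu(a)-\mu^{\hat\theta}(a)|\le b_t(a)+1/T$ for every $a$. So the regret in slot $t$ is at most $2b_t(a_t)+2/T$. The slots in which $\mathcal E_t$ fails contribute at most one in expectation.

Work on $\mathcal E_t$, and drop the indices $t,a_t$ from functions. Let $\eta=1/\kappa$, and let $z$ be the least point with $\rho(z)\le\eta/2$. For $x\ge z$ and $\theta\in\mathcal C_t$, monotonicity gives

$$H^\theta(x)\ge\frac1\eta\int_x^{x+\eta}H^\theta\ge\frac1\eta\int_x^{x+\eta}H^*-\frac{2\rho(x)}\eta\ge H^*(x+\eta)-1.$$

By (2) and (L), $G^*(x+\eta)\le e^2G^*(x)+1/T$. Since $\bar G$ is nondecreasing, for every $x\ge z_{a_t}$,

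$$\bar G(x)\le e^3G^*(\max\{x,z\})+e/T.$$

If $z>z_{a_t}$, then $\rho(z)=\eta/2$, so $G^*(z)\le4\kappa^2\,\mathbb E_t\rho_t^2$ by Markov's inequality. In either case, (4) yields

$$b_t(a_t)\le2e^3\big(\mathbb E_t\rho_t+4\kappa^2\,\mathbb E_t\rho_t^2\big)+2e/T. \tag{9}$$

Sum over $t$ and apply Lemma 3(a). ■

### E. Analysis of Algorithm 2

Condition (L) kept plausible models from placing much more probability on low congestion than the truth does. Under (D), we obtain this control from the nonnegativity of $\theta$. Set

$$K=\lceil\ln T\rceil,\qquad\varepsilon=\frac1{800m^3K},\qquad n=\frac{4mK}\varepsilon .$$

By (3), for every $F$ satisfying (D), the entries of $\theta(F)$ are at most $\varepsilon/m$, and

$$0\le G_a^{\theta(F)}-G_a\le\varepsilon e^{-K}/100. \tag{10}$$

If the entries of $\theta$ are at most $\varepsilon/m$, then each jump of $H_a^\theta$ above $z_a$ is at most $\varepsilon$. This is because each link contributes at most one grid point to the jump.

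**Lemma 5.** *Let $\theta_0\in\Theta$ have entries at most $\varepsilon/m$. There are no triples $(\theta_s,a_s,x_s)$, $1\le s\le n$, with $\theta_s\in\Theta$ and $x_s\ge z_{a_s}$, such that*

*(i) $H_{a_s}^{\theta_s}(x_s)+1\le H_{a_s}^{\theta_0}(x_s)\le K$ for every $s$, and*

*(ii) $|H_{a_s}^{\theta_t}(x)-H_{a_s}^{\theta_0}(x)|\le\varepsilon$ for all $t\ne s$ and $x\ge x_s$.*

*Proof:* Suppose such triples exist. The set $U_{s,k}=\{i:\phi_{a_s,k}(i/N)>x_s\}$ is a final segment of $\{1,\dots,N\}$. For each link $k$, choose an index $s(k)$ for which this set is largest.

Fix $k$, and write $a=a_{s(k)}$ and $\phi=\phi_{a,k}$. Group the indices $i\in U_{s(k),k}$ by the value of $\lfloor H_a^{\theta_0}(\phi(i/N))/\varepsilon\rfloor$. This gives at most $2K/\varepsilon$ blocks of consecutive indices.

Consider a block $\{i_1,\dots,i_2\}$. From just left of $\phi(i_1/N)$ to $\phi(i_2/N)$, the function $H_a^{\theta_0}$ drops by at most $2\varepsilon$. By (ii), $H_a^{\theta_t}$ drops by at most $4\varepsilon$ there, for every $t\ne s(k)$. All coordinates are nonnegative, so the block has mass at most $4\varepsilon$ under $\theta_0$ and under each such $\theta_t$.

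Discard the indices $s(1),\dots,s(m)$, leaving $n'\ge3mK/\varepsilon$ indices. For each remaining $s$, let $\tilde f_s$ be the indicator of the blocks wholly contained in the sets $U_{s,k}$. It differs from $f_{a_s}(x_s)$ on part of at most one block per link. Hence the matrix $A_{ts}=\langle\theta_0-\theta_t,\tilde f_s\rangle$ satisfies

$$A_{tt}\ge1-4m\varepsilon\ge\tfrac12,\qquad|A_{ts}|\le5m\varepsilon\ \ (s\ne t),\qquad\operatorname{rank}A\le2mK/\varepsilon.$$

Scale its rows to make the diagonal entries one. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2$ then gives

$$1\le\frac{2mK}\varepsilon\Big(\frac1{n'}+100m^2\varepsilon^2\Big)\le\frac23+\frac14,$$

a contradiction. ■

Divide the models $F$ satisfying (D) into *cells*, according to the integers $\lfloor(8m/\varepsilon)\sum_{i'\ge i}\theta(F)_{k,i'}\rfloor$ for all $k,i$. Within a cell, $H_a^{\theta(F)}(x)$ varies by at most $\varepsilon/8$. For each link these integers form a monotone sequence bounded by $8m\Lambda/\varepsilon$. So there are at most $e^D$ cells, where

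$$D=(8m^2\Lambda/\varepsilon)\ln(N+1)=\tilde O(m^5).$$

Choose a representative of each cell $M$, and write $H^M_a,G^M_a$ for its discretized functions. Define

$$c_M(F,a)=\max\{G_a^M(x):\ x\ge z_a,\ H_a^{\theta(F)}(x)\le H_a^M(x)-1\},$$

with $\max\emptyset=0$. We claim that

$$G_a^{\theta(F)}\le e\,G_a^M+e^2c_M(F,a). \tag{11}$$

This is immediate at points outside the set defining $c_M$. For $x$ in that set, let $x'$ be the first later point outside it. Since $H^M_a$ jumps by at most $\varepsilon$ at $x'$, we get $G_a^{\theta(F)}(x)\le eG_a^M(x')\le e^{1+\varepsilon}c_M(F,a)$, as claimed.

Write $d_H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$.

**Lemma 6.** *Fix a cell $M$, an integer $1\le j\le K$, and a finitely supported distribution on pairs with $c_M(F,a)\ge e^{-j}$. Let $(F,a)$ and $(F',a')$ be independent draws. With probability at least $1/(2n)$, the following holds. Whenever $P$ and $P'$ are mixtures of laws of $\hat Z$ under $a'$, taken over $M$ and over the cell of $F$ respectively,*

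$$d_H^2(P,P')\ge\varepsilon^2e^{-j}/25.$$

*Proof:* Let $\theta_0$ be the parameter of the representative of $M$. Each draw, together with a point attaining $c_M$, is a triple satisfying Lemma 5(i). Take $r$ independent draws, and join two of them if (ii) fails for them in either order. By Lemma 5, this graph has no independent set of size $n$. By Turán's theorem it has at least $r^2/(2n)-r/2$ edges.

Take expectations, let $r\to\infty$, and use symmetry. With probability at least $1/(2n)$, some $x$ satisfies

$$g:=G^M_{a'}(x)\ge e^{-j},\qquad|H^{\theta(F)}_{a'}(x)-H^M_{a'}(x)|>\varepsilon.$$

We may take $x$ to be a breakpoint, so that $\hat Z\le x$ exactly when $Z\le x$. By (10) and the definition of cells, $P(\hat Z\le x)$ lies in $[e^{-\varepsilon/4}g,e^{\varepsilon/4}g]$, while $P'(\hat Z\le x)$ lies outside $[e^{-3\varepsilon/4}g,e^{3\varepsilon/4}g]$. Their square roots differ by at least $\varepsilon\sqrt g/5$, which is therefore a lower bound on $d_H(P,P')$. ■

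**Theorem 7.** *Let $\mathcal A$ be finite and known, and assume (D) with known $B$. For every finitely supported prior, the regret of Alg. 2, averaged over the prior, is*

*(a) $\tilde O\big((mR+m^{7.5})\sqrt T\big)$ for adaptively chosen feasible sets;*

*(b) $\tilde O\big(mR\sqrt T+m^{20}\big)$ if $\mathcal X_t=\mathcal A$ in every slot.*

*In each case, some randomized learner attains the same bound in every environment. The bounds do not depend on $|\mathcal A|$, and they depend on $B$ only through $\Lambda$.*

*Proof:* Given the history, $F^t$ and $F$ are independent and identically distributed. By (2), the averaged regret is therefore at most

$$2+\mathbb E\sum_t\big(\mu^*(a_t)-\mu^{\theta(F^t)}(a_t)\big).$$

Build $\mathcal C_t$ from the recorded observations. It is a function of the history, so $\theta(F^t)\notin\mathcal C_t$ has the same probability as $\theta^*\notin\mathcal C_t$, which is at most $1/T$.

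Let $M$ be the cell of $F$, and put $c_t=c_M(F^t,a_t)$. By (11), both $G^*_{a_t}$ and $G_{a_t}^{\theta(F^t)}$ are at most $e^2(G^*_{a_t}+c_t)$. Lemma 3 and (4) now bound the averaged regret by

$$O\Big(\sqrt{\beta\Gamma T}+\mathbb E\sum_tc_t\Big).$$

The first term is $\tilde O(mR\sqrt T)$. Let $p_{t,j}$ be the probability that $c_t\ge e^{-j}$, given the history and $M$. Then

$$\mathbb E\sum_tc_t\le1+e\sum_{j=1}^K\mathbb E\sum_te^{-j}p_{t,j}. \tag{12}$$

Fix $j$. Let $P_{M,a}$ be the law of $\hat Z_t$ given the history, the cell $M$, and $a_t=a$.

*Part (a).* Let $I_t$ be the mutual information between $M$ and $\hat Z_t$, given the history and $a_t$. The chain rule gives $\sum_tI_t\le D$. Let $M'$ be an independent posterior draw of the cell. Relative entropy dominates $d_H^2$, so the triangle inequality and Lemma 6 give

$$I_t\ge\tfrac14\,\mathbb E\,d_H^2(P_{M,a_t},P_{M',a_t})\ge\frac{\varepsilon^2e^{-j}}{200n}\,\mathbb E\,p_{t,j}^2 .$$

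By Cauchy–Schwarz,

$$\mathbb E\sum_te^{-j}p_{t,j}\le\varepsilon^{-1}\sqrt{200nDT}=\tilde O(m^{7.5}\sqrt T).$$

Together with (12), this proves (a).

*Part (b).* Now each model $F'$ has a fixed best placement $a(F')$. Condition on $M$. The set

$$\mathcal B=\{F':c_M(F',a(F'))\ge e^{-j}\}$$

does not change with $t$, and $p_{t,j}=\pi_t(\mathcal B)$, where $\pi_t$ is the posterior. With $\delta=1/D$, define

$$Y_t=\sum_{\text{cells }M'}\Big(\frac{\pi_t(\mathcal B\cap M')}{\pi_t(M)}\Big)^{1-\delta}.$$

A probability vector $(x_i)$ on at most $e^D$ cells satisfies $1\le\sum_ix_i^{1-\delta}\le e$. Therefore $Y_t\ge p_{t,j}$ and $Y_1\le e/\pi_1(M)$. Also, the summand of $M'$ is at least a fraction $\pi_t(M'\mid\mathcal B)/e$ of $Y_t$.

By Bayes' rule, slot $t$ multiplies this summand by $(P'(\hat Z_t)/P(\hat Z_t))^{1-\delta}$. Here $P=P_{M,a_t}$, and $P'$ is the corresponding law given $\mathcal B\cap M'$. By the weighted AM–GM inequality, the expected multiplier is

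$$\sum_zP'(z)^{1-\delta}P(z)^\delta\le\sum_z\Big((1-2\delta)P'(z)+2\delta\sqrt{P(z)P'(z)}\Big)=1-\delta\,d_H^2(P,P').$$

The draw $F^t$ lies in $\mathcal B$ with probability $p_{t,j}$. Lemma 6 thus gives

$$\mathbb E[Y_{t+1}\mid\text{history},M]\le Y_t(1-\delta'p_{t,j}),\qquad\delta'=\frac{\delta\varepsilon^2e^{-j}}{50en}.$$

Hence $Y_t\exp(\delta'\sum_{s<t}p_{s,j})$ is a nonnegative supermartingale. With probability at least $1-1/T$, it never exceeds $TY_1$. Applying this at the last $t$ with $p_{t,j}\ge1/T$, if there is one, gives

$$\sum_tp_{t,j}\le2+\frac1{\delta'}\ln\frac{eT^2}{\pi_1(M)}.$$

Since $\mathbb E\ln(1/\pi_1(M))\le D$, we obtain $\mathbb E\sum_te^{-j}p_{t,j}=O(nD^2/\varepsilon^2)=\tilde O(m^{20})$. Together with (12), this proves (b).

*Worst-case regret.* There are finitely many recorded histories, and hence finitely many deterministic learners that use only these histories. Alg. 2 is a mixture of them. The minimax theorem holds for a zero-sum game with bounded payoffs in which one player has finitely many pure strategies and the other uses finitely supported mixtures. It yields one mixture of learners that meets the bound in all environments. ■

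## V. Discussions

### A. Handling Arbitrary Traffic Distributions

Because $B$ enters only through logarithms, a tiny perturbation removes condition (D).

**Corollary 8.** *In the additive model with a known finite $\mathcal A$, suppose that in every slot the operator may add to each link independent traffic, uniform on $[0,1/T]$. Then the worst-case bounds of Theorem 7 hold for all distributions $F_k$ on $[0,1]$, with regret measured against unpadded placements.*

*Proof:* Divide the padded background traffic by $1+1/T$. The result lies in $[0,1]$ and has density at most $T+1$. Up to a constant factor, the congestion is given by the curves $(y_{a,k}+(1+1/T)l)/3$, which satisfy (1) with $R=1$. Padding changes each mean by at most $1/T$. Apply Theorem 7 with $B=T+1$. ■

### B. Combining Learning with Online Provisioning

Inequality (9) holds however the placements are chosen. Under (L), the confidence bounds can therefore drive an algorithm that also pays known provisioning and migration costs.

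Suppose a deterministic online algorithm is $\tau$-competitive when the congestion costs of all placements are announced before each slot. Run it on the costs $\max\{0,\mu^{\hat\theta}(a)-b_t(a)-1/T\}$. On $\mathcal E_t$, these lie between $\mu(a)-2b_t(a)-2/T$ and $\mu(a)$. Its expected true cost is thus at most $\tau(\mathrm{OPT}+1)$ plus the bound of Theorem 4, where OPT is the offline optimum with congestion costs $\mu$.

### C. The Role of the Link Curves

Monotonicity of the curves is not enough for a $\sqrt T$ rate. With one link and the step curves $\phi_p(l)=1-p\,\mathbf 1[l\le1-p]$, the problem becomes posted pricing, whose worst-case regret has order $T^{2/3}$ [19].

## VI. Performance Limits

**Theorem 9.** *For every $m\ge2$, there is a fixed finite set of placements in the additive model on which every learner satisfies the following.*

*(a) If $T\ge m^2$, then $\mathrm{Reg}(T)=\Omega(m\sqrt T)$ for some $F$ satisfying both (D) and (L) with $B=\kappa=3$.*

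*(b) For some deterministic background traffic, $\mathrm{Reg}(T)=\Omega(\min\{T,2^{m/2}\})$.*

*Proof:* Form $d=\lfloor m/2\rfloor$ pairs of links, and leave any remaining link idle. A placement puts load one on one link of each pair and load zero elsewhere. Its congestion is $(1+L)/2$, where $L$ is the largest background traffic on a loaded link. Independently in each pair, mark a uniformly random link as good.

(a) We use the standard hypercube argument. Let $\eta=d/(8\sqrt T)$ and $F_k(l)=e^{-\lambda_k(1-l)}$, where $\lambda_k=(1-\eta)/d$ on good links and $(1+\eta)/d$ on the others. Both regularity conditions hold.

Then $L=\max\{0,1-X\}$, where $X$ is exponential with rate $\lambda\in[7/8,9/8]$ equal to the sum of the loaded rates. The derivative of $\mathbb EL$ in $\lambda$ is $\int_0^1ue^{-\lambda u}du\ge e^{-2}/2$. So each wrong choice in a pair costs $\Omega(\eta/d)$.

Exchanging the marks in one pair changes $\lambda$ by $2\eta/d$ for every placement. The relative entropy per slot is at most $(\lambda-\lambda')^2/(\lambda\lambda')\le6\eta^2/d^2$, so its total is below $1/8$. By Pinsker's inequality, each choice is wrong with probability at least $3/8$, averaged over the marks. The regret is $\Omega(T\eta)=\Omega(m\sqrt T)$.

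(b) Give the good links background traffic zero and their partners background traffic one. One placement has congestion $1/2$, and the other $2^d-1$ have congestion one. With probability at least $1/2$, the learner misses the good placement throughout its first $\min\{T,2^{d-1}\}$ slots. ■

## VII. Concluding Remarks

With independent background traffic and analytic link curves, one congestion value per slot suffices to learn placements at a parametric rate. The minimax regret is $m\sqrt T$ up to logarithmic factors, for constant $R$ and sufficiently long horizons, in two settings: bounded densities with a fixed finite feasible set, and condition (L) with changing feasible sets.

The results are theoretical, and the polynomial and logarithmic factors have not been optimized. Under (D) alone, our worst-case learner is not computationally efficient, and the dependence on $m$ for changing feasible sets lies between $m$ and $m^{7.5}$. Closing these gaps remains open.
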